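# Boundary effects in the equivalence of sampled regression and white noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regression on a regular grid in $d$ dimensions is asymptotically equivalent to Gaussian white noise over periodic Sobolev balls of smoothness $s>d/2$. We show that a boundary can raise this threshold, by an amount that depends on its geometry. On the unit cube with design points $i/n$, the Sobolev threshold is $\frac12+\frac14d(d-1)$. We find the threshold on the cube for every Besov ball with $p,q\ge1$ and $s>d/p$. When $p\ge2$ we also find the exact order of both Le Cam deficiencies, apart from one borderline case. On a smooth convex body with positive curvature, the Sobolev threshold is $(d^2-d+1)/(d+1)$. This is proved for every offset of the grid when $2\le d\le7$, and for almost every offset, along dyadic $n$, in all higher dimensions. On the cube, the Sobolev threshold $d/2$ is restored by moving a bounded number of grid planes, or by almost any rotation of the grid.

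*Keywords:* Asymptotic equivalence; boundary wavelets; Gaussian white noise model; lattice points; Le Cam deficiency; nonparametric regression; quadrature error

2020 Mathematics Subject Classification: Primary 62B15; 62G08. Secondary 11P21; 42C40

## 1. Introduction

Much of the theory of function estimation on a domain $\Omega\subset\mathbb R^d$ is worked out in the white noise experiment $\mathcal W_n$,

$$\mathrm dY(x)=f(x)\,\mathrm dx+n^{-d/2}\,\mathrm dW(x),\qquad x\in\Omega. \tag{1}$$

Signals, images and volumes are recorded on a grid, which leads instead to the regression experiment $\mathcal R_n$,

$$Y_x=f(x)+\varepsilon_x,\qquad x\in X_n. \tag{2}$$

Here $X_n\subset\Omega$ has spacing $1/n$ and the $\varepsilon_x$ are independent $N(0,1)$. In both models $f$ belongs to a known class $\mathcal F$.

When may (1) stand in for (2)? For minimax squared error on $[0,1]$, answers were given by Donoho and Johnstone [5] and by Johnstone and Silverman [9]. The latter precondition the data near the endpoints. This makes the discrete wavelet coefficients accurate, at the price of altering the noise in a few of them at each level. The price is negligible for squared error.

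We ask what the boundary costs when all decision problems and all transformations of the data are allowed. The measure of this is Le Cam's deficiency

$$\delta(\mathcal R_n,\mathcal W_n)=\inf_K\sup_{f\in\mathcal F}\|KP_f^{\mathcal R}-P_f^{\mathcal W}\|_{\rm TV}.$$

The infimum is over Markov kernels, and the norm is the largest difference in the probability of an event. Write $\Delta_n$ for the larger of $\delta(\mathcal R_n,\mathcal W_n)$ and $\delta(\mathcal W_n,\mathcal R_n)$. The models are *asymptotically equivalent* if $\Delta_n\to0$.

Brown and Low [2] proved equivalence in one dimension for smoothness $s>\frac12$, and Carter [4] treated low dimensions. For periodic Sobolev balls, Rohde [16] ($d=1$) and Reiß [15] (all $d$) obtained $\Delta_n=O(n^{d/2-s})$. Equivalence fails for $s\le d/2$; see [3]. Kroll [11] finds the same threshold $d/2$ on spheres, which again have no boundary.

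Reiß observes that some loss of information at a boundary, as in [9], seems unavoidable, but regards it as asymptotically negligible. Theorem 3.2 in the preprint version of [15] accordingly asserts the bound $O(n^{d/2-s})$ for nonperiodic Sobolev balls on the cube. We shall see that this rate is incorrect in general, and that for $d\ge3$ equivalence itself can fail.

The reason is as follows. Consider a bump of width $h$ which is cut by a face of the cube. By the Euler–Maclaurin formula, its signal-to-noise ratios in (1) and (2) differ by a relative amount of order $(nh)^{-1}$. This is too small to matter in a test of two hypotheses. However, a face carries $h^{1-d}$ such bumps, and in the problem of guessing all their signs the discrepancies accumulate to

$$h^{-(d-1)/2}(nh)^{-1}.$$

We show that this effect and ordinary aliasing are the only obstructions on the cube. On a curved boundary the local discrepancy depends on how close the normal is to a lattice direction, and a lattice point problem arises.

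For Sobolev balls, equivalence holds exactly when $s$ exceeds the entry in the following table. The first row is the known one.

| Setting | Threshold | $d=2$ | $d=3$ | $d=4$ | $d=5$ |
|---|---|---|---|---|---|
| Periodic functions | $d/2$ | $1$ | $3/2$ | $2$ | $5/2$ |
| Cube, points $i/n$ | $\frac12+\frac14d(d-1)$ | $1$ | $2$ | $7/2$ | $11/2$ |
| Cube, midpoints | $\max\{\frac d2,\frac12+\frac18d(d-1)\}$ | $1$ | $3/2$ | $2$ | $3$ |
| Smooth, positively curved convex body | $(d^2-d+1)/(d+1)$ | $1$ | $7/4$ | $13/5$ | $7/2$ |

In the last row, sufficiency for $d\ge8$ is proved only for almost every offset of the grid and dyadic $n$.

Section 2 gives two tools for comparing Gaussian experiments. Section 3 uses wavelet shrinkage to bound $\Delta_n$ in terms of local quadrature errors, and Section 4 estimates those errors. Section 5 treats the cube, and gives two ways of removing the boundary loss by changing the design. Section 6 treats curved domains.

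## 2. Comparing Gaussian experiments

Let $\mathcal F$ be a subset of a real vector space $V$. The letters $A,B,R$ denote linear maps from $V$ into separable Hilbert spaces, whose norms are written $|\cdot|$. An observation from $N(Af,I)$ consists of the coordinates of $Af$ in an orthonormal basis, with independent standard Gaussian errors. We write $\delta(A,B)$ for the deficiency of this experiment relative to $N(Bf,I)$, over $f\in\mathcal F$.

We start with a two-term form of Douglas's factorization lemma [6]. The choice of basis in its proof is due to Fuchs and Caves [7].

**Lemma 1.** *If $|Bf|\le|Af|+|Rf|$ for all $f\in V$, then $B=UA+U'R$ for some linear contractions $U$ and $U'$.*

*Proof.* The contractions are compact in the weak operator topology, so it is enough to treat finite-dimensional $V$. We may then regard all the maps as matrices. Put $H=B^\top B-A^\top A-R^\top R$, so that $f^\top Hf\le2|Af||Rf|$.

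*Step 1.* Let $Y$ be positive semidefinite, with square root $W$. For $\epsilon>0$ set

$$P=WA^\top AW+\epsilon I,\qquad Q=WR^\top RW+\epsilon I,\qquad G=P^{-1/2}(P^{1/2}QP^{1/2})^{1/2}P^{-1/2}.$$

Then $GPG=Q$. If $(v_i)$ is an orthonormal eigenbasis of $G$ with eigenvalues $g_i$, it follows that $v_i^\top Qv_i=g_i^2v_i^\top Pv_i$. Hence

$$\operatorname{tr}HY=\sum_i(Wv_i)^\top H(Wv_i)\le2\sum_ig_iv_i^\top Pv_i=2\operatorname{tr}GP=2\|P^{1/2}Q^{1/2}\|_*,$$

where $\|\cdot\|_*$ is the trace norm. Letting $\epsilon\to0$ and using the polar decompositions of $AW$ and $RW$, we obtain

$$\operatorname{tr}HY\le2\|AYR^\top\|_*=2\max_{\|K\|\le1}\operatorname{tr}(A^\top KRY).$$

*Step 2.* Apply the minimax theorem, with $Y$ ranging over positive semidefinite matrices of trace one. There is a single contraction $K$ such that $f^\top Hf\le2\langle Af,KRf\rangle$ for all $f$. Equivalently,

$$|Bf|^2\le|Af+KRf|^2+|K'Rf|^2,\qquad K'=(I-K^\top K)^{1/2}.$$

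Thus $(Af+KRf,K'Rf)\mapsto Bf$ is well defined and extends to a contraction $C$. Take $Uy=C(y,0)$ and $U'z=C(Kz,K'z)$. ∎

The next result turns an inequality between norms into a Markov kernel. It uses the familiar device of splitting the sample to obtain a preliminary estimator; compare [13].

**Proposition 1.** *Suppose that $|Bf|\le|Af|+\sum_{j=1}^m|R_jf|$ on $V$. Suppose also that there are estimators $\hat R_j$, based on one observation from $N(Af/\sqrt2,I)$, with $\mathrm E|\hat R_j-R_jf|^2\le b_j^2$ for all $f\in\mathcal F$. Then $\delta(A,B)\le\sum b_j$.*

*Proof.* We may assume that all $b_j>0$. Put $b=\sum b_j$, let $R$ be the direct sum of the maps $(b/b_j)^{1/2}R_j$, and define $\hat R$ likewise. Then $\sum|R_jf|\le|Rf|$ and $\mathrm E|\hat R-Rf|^2\le b^2$. By Lemma 1, $B=UA+U'R$.

By adding and subtracting independent noise, split the observation into independent $Z_1,Z_2\sim N(Af/\sqrt2,I)$. Add independent noise of covariance $I-UU^*$ to each $UZ_i$, to obtain $Z_i'\sim N(UAf/\sqrt2,I)$. The output of the kernel is

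$$(Z_1'+Z_2')/\sqrt2+U'\hat R(Z_1).$$

If $\hat R$ were replaced by $Rf$, this would have law $N(Bf,I)$. Conditionally on $(Z_1,Z_1')$, the replacement shifts a Gaussian law of covariance $I/2$ by at most $|\hat R-Rf|$. The total variation error is therefore at most $\mathrm E|\hat R-Rf|\le b$. ∎

For lower bounds we compare Bayes risks in a multiple testing problem, an approach used by Ray and Schmidt-Hieber [14] for density estimation.

**Proposition 2.** *Let $e_1,\dots,e_m\in V$ be such that every sum $\sum\pm e_i$ lies in $\mathcal F$. Suppose that the $Ae_i$ are mutually orthogonal, that the $Be_i$ are mutually orthogonal, and that $|Ae_i|\le\min(1,|Be_i|)$. Then*

$$\delta(A,B)\ge\frac1{60}\min\Big\{1,\Big[\sum_i(|Be_i|-|Ae_i|)^2\Big]^{1/2}\Big\}.$$

*Proof.* Put $p_i=\Phi(|Ae_i|)$, $q_i=\Phi(|Be_i|)$ and $\epsilon^2=\sum(q_i-p_i)^2$. Assume that $\epsilon>0$, and put $w_i=(q_i-p_i)/\epsilon$. For $0\le t\le1$ let $S_t=\sum w_i\xi_i$, where the $\xi_i$ are independent Bernoulli variables with means $p_i+t(q_i-p_i)$. Let $u$ rise linearly from $0$ to $1$ on $[\mathrm ES_0-3,\mathrm ES_0+3]$ and be constant on either side.

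Give the signs $\omega_i$ in $f=\sum\omega_ie_i$ the uniform prior, and let a guess $\hat\omega$ earn $u(\sum w_i\mathbf 1\{\hat\omega_i=\omega_i\})$. In either experiment the signs are independent a posteriori. Since $u$ is nondecreasing, coordinatewise maximum likelihood is a Bayes rule. The two Bayes gains are $\mathrm Eu(S_0)$ and $\mathrm Eu(S_1)$, and their difference is a lower bound for $\delta(A,B)$.

We have $\mathrm ES_t-\mathrm ES_0=t\epsilon$ and $\operatorname{var}S_t\le\frac14$. So for $t\le\min(1,1/\epsilon)$, the event $|S_t-\mathrm ES_0|\le2$ has probability at least $\frac34$. On this event, changing one $\xi_i$ leaves $S_t$ in the linear range of $u$. Therefore

$$\frac{\mathrm d}{\mathrm dt}\mathrm Eu(S_t)\ge\frac34\cdot\frac16\sum_i(q_i-p_i)w_i=\frac\epsilon8 .$$

The derivative is nonnegative for all $t$, so $\delta(A,B)\ge\min(1,\epsilon)/8$. Finally, concavity gives $q_i-p_i\ge[\Phi(2)-\Phi(1)]\min(1,|Be_i|-|Ae_i|)$, and $\Phi(2)-\Phi(1)>8/60$. ∎

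## 3. Discrete versus continuous norms

From now on $\Omega$ is a compact convex set with nonempty interior. The class $\mathcal F$ is a ball of fixed radius, centred at zero, in the Besov space $B^s_{p,q}(\Omega)$, defined by restriction from $\mathbb R^d$. We always assume that

$$1\le p,q\le\infty,\qquad s>d/p,$$

so that point values are defined. Sobolev balls have $p=q=2$, and Hölder–Zygmund balls have $p=q=\infty$. Constants implied by $\lesssim$ and $\asymp$ do not depend on $n$, on the resolution level or on $f$, and $n$ is taken sufficiently large.

The experiments (2) and (1) correspond to

$$Af=(f(x))_{x\in X_n},\qquad Bf=n^{d/2}f\in L_2(\Omega).$$

Define the *aliasing rate*

$$\beta=n^{d/2-s'},\qquad s'=s-d(1/p-1/2)_+ .$$

Thus $\beta\to0$ if and only if $s>d/\min(p,2)$.

### 3.1. Bumps and wavelets

Fix an integer $r$, large in terms of $d$ and $s$. A *bump of width* $h$ is a function $g$ supported in a ball of radius $O(h)$, with $|\partial^\alpha g|\lesssim h^{-d-|\alpha|}$ for $|\alpha|\le r$. We always write $\ell=nh$ for the width in grid units. The quadrature error is

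$$D(g)=n^{-d}\sum_{x\in X_n}g(x)-\int_\Omega g .$$

Every design below is the part of a shifted, possibly rotated, copy of $n^{-1}\mathbb Z^d$ that lies in $\Omega$, except that points within $O(1/n)$ of $\partial\Omega$ may be deleted or moved by $O(1/n)$. Repeated points are counted with multiplicity. A ball of radius $1/n$ then contains $O(1)$ design points, and for bumps with $\ell\ge1$,

$$|D(g)|\lesssim\ell^{-1}. \tag{3}$$

To see (3), compare each lattice point with its cell. There are $O(\ell^d)$ interior cells, each contributing $O(\ell^{-d-1})$, and $O(\ell^{d-1})$ cells near the boundary, each contributing $O(\ell^{-d})$.

Let $\Lambda$ be Stein's extension operator [18, Chapter VI], which is bounded from $W^m_p(\Omega)$ to $W^m_p(\mathbb R^d)$ for all $m\ge0$ and $1\le p\le\infty$. By interpolation it is also bounded on the Besov spaces.

Take an orthonormal tensor product basis of compactly supported $C^r$ wavelets on $\mathbb R^d$, with scaling functions $\phi_{jk}$. Begin at a fixed, sufficiently large level $j_0$, and at that level let the symbols $\psi_\lambda$ stand for the $\phi_{j_0+1,k}$. Let $I_j$ index those $\psi_\lambda$ of level $j$ whose supporting cubes meet $\Omega$. Divide it into $I_j^{\rm B}$, where the cube meets $\partial\Omega$, and the remainder $I_j^{\rm I}$. At level $j$ we write $h=2^{-j}$ and $\ell=nh$, so that $|I_j^{\rm B}|\lesssim h^{1-d}$.

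Put $\theta_\lambda=\langle\Lambda Bf,\psi_\lambda\rangle$ and $\theta_j=(\theta_\lambda)_{\lambda\in I_j}$. Then $\|\theta\|_2\lesssim|Bf|$ for every $f$. For $f\in\mathcal F$, the wavelet characterization of Besov spaces [12] gives

$$\|\theta_j\|_p\lesssim n^{d/2}h^{s+d/2-d/p},\qquad\text{and hence}\qquad\|\theta_j\|_2\lesssim\beta\ell^{s'}. \tag{4}$$

Let $J=\lfloor\log_2n\rfloor$. For $j<J$ and $\lambda\in I_j$, define the local quadrature error

$$\eta_\lambda=\max_k|D(\phi_{j+1,k}\psi_\lambda)|.$$

The products here are bumps of width $h$, and for each $\lambda$ only boundedly many are nonzero. Finally, define the *cost* $b(S)$ of a set $S\subset I_j$ by

$$b(S)^2=\inf_{(T_\lambda)}\ \sup_{f\in\mathcal F}\ \sum_{\lambda\in S}\eta_\lambda^2\big[\mathrm e^{-T_\lambda^2/2}+\min(\theta_\lambda^2,1+T_\lambda^2)\big],$$

where the thresholds $T_\lambda$ range over $[0,\infty]$. Cost is subadditive over disjoint unions. The choices $T_\lambda=0$ and $T_\lambda=\infty$ give

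$$b(S)^2\le2\sum_S\eta_\lambda^2,\qquad b(S)^2\le\max_S\eta_\lambda^2\cdot\sup_{\mathcal F}\sum_S\theta_\lambda^2 . \tag{5}$$

### 3.2. A bound for the Le Cam distance

**Proposition 3.** *If $s>d/\min(p,2)$, then $\Delta_n\lesssim\beta+\sum_{j<J}b(I_j)$.*

*Proof. Step 1.* Put $w_j=n^{-d/2}\sum_{I_j}\theta_\lambda\psi_\lambda$ and $f_j=\sum_{i<j}w_i$. Then $f=\sum w_j$ uniformly on $\Omega$. For $j\ge J$, each wavelet support contains $O(1)$ design points, so $|Aw_j|+|Bw_j|\lesssim\ell^{-d/2}\|\theta_j\|_2$. Define

$$R_\infty f=\big(A(f-f_J),B(f-f_J)\big).$$

Since $s'>d/2$, (4) shows that $|R_\infty f|\lesssim\beta$ on $\mathcal F$.

*Step 2.* Put $R_jf=(\eta_\lambda\theta_\lambda)_{\lambda\in I_j}$. We claim that for all $f$ in the Besov space,

$$\big||Af|-|Bf|\big|\lesssim|R_\infty f|+\sum_{j<J}|R_jf|. \tag{6}$$

Write $x=|Af_J|$ and $y=|Bf_J|$. Telescoping gives

$$x^2-y^2=n^d\sum_{j<J}D\big((f_{j+1}+f_j)w_j\big).$$

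Now $f_{j+1}+f_j=n^{-d/2}\sum_kc_k\phi_{j+1,k}$ with $\|c\|_2\le2\|\theta\|_2\lesssim|Bf|$. The supports have bounded overlap, so the Cauchy–Schwarz inequality yields

$$|x^2-y^2|\lesssim|Bf|\sum_{j<J}|R_jf|\le(y+|R_\infty f|)\sum_{j<J}|R_jf|.$$

If $y>|R_\infty f|$, divide by $x+y$. Otherwise use $|x-y|^2\le|x^2-y^2|$. In both cases $|x-y|$ is bounded by a multiple of the right side of (6), and the claim follows.

*Step 3.* From either $Z\sim N(Af/\sqrt2,I)$ or $Z\sim N(Bf/\sqrt2,I)$ we construct statistics

$$y_\lambda=\theta_\lambda+\xi_\lambda+z_\lambda. \tag{7}$$

Here the $z_\lambda$ are centred Gaussian with variances at most a constant $C_0^2$, and $\xi$ is nonrandom with $\|\xi\|_2\lesssim\beta$ on $\mathcal F$. The $z_\lambda$ need not be independent.

In the white noise model, take $y_\lambda=\sqrt2\langle Z,\Lambda^*\psi_\lambda\rangle$.

For regression, note that $|R_jf|\lesssim|Bf|/\ell$ by (3). So the levels at which $\ell$ exceeds a large constant contribute at most $|Bf|/2$ to the bound (6). Only boundedly many levels $j<J$ remain, and (4) applies to them. Hence $|Bf|\le|2Af|+|R'f|$ for all $f$, where $R'$ is linear and $|R'f|\lesssim\beta$ on $\mathcal F$. Lemma 1 gives $B=2UA+U'R'$. Then $y_\lambda=2\sqrt2\langle Z,U^*\Lambda^*\psi_\lambda\rangle$ has the form (7), with $\xi_\lambda=-\langle\Lambda U'R'f,\psi_\lambda\rangle$.

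*Step 4.* Let $S$ denote soft thresholding at $C_0T$. It is 1-Lipschitz, and

$$|S(\theta+z)-\theta|\le\min\{|z|+C_0T,\ 2|\theta|+|S(z)|\}.$$

Also $\mathrm ES(z_\lambda)^2\le C_0^2\mathrm e^{-T^2/2}$. Estimate $\theta_\lambda$ by thresholding $y_\lambda$ at $C_0T_\lambda$. With nearly optimal thresholds, the resulting estimator of $R_jf$ has root mean squared error $O(b(I_j)+\beta/\ell)$, the second term allowing for $\xi$. Estimate $R_\infty f$ by zero. By (6), Proposition 1 now applies in both directions. Since $\sum_{j<J}\ell^{-1}\le1$, the proof is complete. ∎

## 4. Quadrature errors

### 4.1. Faces parallel to the grid

Let $\Omega=[0,1]^d$ and fix $\tau\in[0,1]$. The *regular design* is

$$X_n=\{(i+\tau)/n:\ i=0,\dots,n-1\}^d. \tag{8}$$

Set $\kappa=1$ if $\tau\ne\frac12$, and $\kappa=2$ for the midpoint design $\tau=\frac12$. With $P_m$ denoting the Bernoulli polynomials, the Euler–Maclaurin formula states that

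$$\frac1n\sum_{i=0}^{n-1}g\Big(\frac{i+\tau}n\Big)-\int_0^1g=\sum_{m=1}^K\frac{P_m(\tau)}{m!\,n^m}\big[g^{(m-1)}(1)-g^{(m-1)}(0)\big]+O\Big(n^{-K}\int_0^1|g^{(K)}|\Big). \tag{9}$$

Since $P_1(\tau)=\tau-\frac12$ and $P_2(\frac12)=-\frac1{12}$, the first nonzero coefficient has $m=\kappa$.

End corrections to such rules are classical; see [1] for rules that alter both nodes and weights. In part (ii) below only the nodes are altered, because all observations in (2) have the same variance.

**Proposition 4.** (i) *For the design (8), $\eta_\lambda\lesssim\ell^{-\kappa}$ on $I_j^{\rm B}$ and $\eta_\lambda\lesssim\ell^{-r}$ on $I_j^{\rm I}$.*

(ii) *Let $1\le K\le r$. One can move $K-1$ nodes near each end of the one-dimensional midpoint design, each by $O(1/n)$, so that the resulting product design has $\eta_\lambda\lesssim\ell^{-K}$ for all $\lambda$.*

*Proof.* Each $\phi_{j+1,k}\psi_\lambda$ is a product of one-dimensional bumps, whose integrals and Riemann sums are $O(1)$. So it suffices to take $d=1$, and (i) is immediate from (9).

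For (ii), let $M$ be a large fixed integer. Move the nodes $v_i/n$, where $v_i=iM-\frac12$ and $1\le i<K$, to positions $u_i/n$. By Taylor expansion at $0$, this cancels the left endpoint terms in (9), with error $O(\ell^{-K})$, provided that

$$\sum_i(u_i/M)^k=\sum_i(v_i/M)^k+\frac{P_{k+1}(\frac12)}{(k+1)M^k},\qquad1\le k<K.$$

As $M\to\infty$, the right sides tend to the power sums of $(1,\dots,K-1)$. At that point the power sum map has a nonsingular Jacobian, of Vandermonde type. For large $M$, the inverse function theorem gives a solution with $0<u_i<KM$, which does not depend on $n$. Reflect the construction at the right endpoint. ∎

### 4.2. Tilted faces

For the rest of this section let $d\ge2$, and consider the *lattice design*

$$X_n=\Omega\cap n^{-1}O(\mathbb Z^d+\tau),\qquad O\in SO(d),\quad\tau\in[0,1)^d. \tag{10}$$

Poisson summation gives $\eta_\lambda\lesssim\ell^{-r}$ on $I_j^{\rm I}$. For boundary indices we localize the smoothing method of lattice point theory [8]. Fix $M=d+3$, and write

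$$F(g,\Omega',k)=\int_{\Omega'}g(x)\,\mathrm e^{-2\pi\mathrm in\,k\cdot x}\,\mathrm dx .$$

**Lemma 2.** *Let $0<t\le1$. There are dilates $\Omega_\pm$ of $\Omega$ about an interior point, with ratios $1\pm O(t/n)$, such that every nonnegative bump with $\ell\ge1$ satisfies*

$$|D(g)|\lesssim\frac t\ell+\sum_\pm\ \sum_{k\in O\mathbb Z^d\setminus\{0\}}(1+t|k|)^{-M}|F(g,\Omega_\pm,k)|.$$

*Proof.* Choose the ratios so that $\Omega_+$ contains the $t/n$-neighbourhood of $\Omega$, and $\Omega$ contains that of $\Omega_-$. Let $\zeta$ be a smooth probability density supported in the unit ball, and let $\zeta_t$ be its rescaling to radius $t/n$. Then

$$(g\mathbf 1_{\Omega_-})*\zeta_t\le\mathbf 1_\Omega\cdot(g*\zeta_t)\le(g\mathbf 1_{\Omega_+})*\zeta_t .$$

Replacing $g*\zeta_t$ by $g$ changes the Riemann sum of the middle term by $O(t/\ell)$. Apply Poisson summation to the outer terms. The zero frequency gives $\int_\Omega g+O(t/\ell)$, and frequency $k$ has modulus $|\hat\zeta(tk)F(g,\Omega_\pm,k)|$. ∎

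Every bump is the difference of two nonnegative bumps of the same width and location, so the sign restriction is harmless.

Generically rotated polyhedra are known to have very small lattice point discrepancy [17]. We need only a simple local form of this fact.

**Proposition 5.** *Let $\Omega=[0,1]^d$. For almost every $O$, the design (10) satisfies $\eta_\lambda\lesssim\ell^{-a}$ for every $a<d$, uniformly in $\tau$.*

*Proof.* Integrating by parts once in each variable for which $\ell|k_i|\ge1$ gives $|F(g,\Omega_\pm,k)|\lesssim\prod_i(1+\ell|k_i|)^{-1}$. Lemma 2, with $t=\ell^{1-d}$, then gives $|D(g)|\lesssim\ell^{-d}+\Sigma(\ell,O)$, where

$$\Sigma(\ell,O)=\sum_{k\in\mathbb Z^d\setminus\{0\}}(1+\ell^{1-d}|k|)^{-M}\prod_i(1+\ell|(Ok)_i|)^{-1}.$$

For $0<\epsilon<1$, the function $\prod|\omega_i|^{\epsilon-1}$ is integrable on the unit sphere. So the Haar average of the last product is $O((\ell|k|)^{-d+d\epsilon})$, and that of $\Sigma(\ell,O)$ is $O(\ell^{-d+d^2\epsilon})$. Consequently, for almost every $O$, we have $\sum_{m\ge0}2^{am}\Sigma(2^m,O)<\infty$ for all $a<d$. This suffices, since a bump remains a bump when $\ell$ is rounded to a power of 2. ∎

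### 4.3. Curved boundaries

Call the convex body $\Omega$ *curved* if $\partial\Omega$ is $C^\infty$ and all its principal curvatures are positive. Put

$$L=n^{(d-1)/(2d)}.$$

The averaging over offsets in part (i) below goes back to Kendall [10].

**Proposition 6.** *Let $\Omega$ be curved, and take the design (10) with $O=I$. At each level $j<J$:*

(i) $\int\sum_{\lambda\in I_j^{\rm B}}\eta_\lambda^2\,\mathrm d\tau\lesssim(L/\ell)^{2d}$.

(ii) *For every $\tau$ and $0<t\le1$, we have $\eta_\lambda\lesssim t/\ell+\ell^{-M}+\chi_\lambda$ on $I_j^{\rm B}$, where $\chi_\lambda\ge0$ and*

$$\|\chi\|_2\lesssim(L/\ell)^d\log(2/t)+\ell^{-(d+1)/2}t^{-(d-1)/2}.$$

*Proof. Step 1.* For $\lambda\in I_j^{\rm B}$, choose a point of $\partial\Omega$ in the supporting cube of $\psi_\lambda$, and let $\nu=\nu_\lambda$ be the unit normal there. Let $g$ be a bump of width $h$ located at that point, and let $\Omega'$ be $\Omega$ or $\Omega_\pm$. For $Q=1,2,4,\dots$ and $Q\le|k|<2Q$, put

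$$\rho=\ell^{-1}+hQ,\qquad c_Q=(\ell Q)^{-1}(\ell\rho)^{-(d-1)/2},\qquad W_{\lambda k}=(1+|k^\perp|/\rho)^{-M},$$

where $k^\perp$ is the component of $k$ orthogonal to $\nu$. We claim that

$$|F(g,\Omega',k)|\lesssim c_QW_{\lambda k}+(\ell Q)^{-M}. \tag{11}$$

Apply the divergence theorem $M$ times in the direction of $k$. This leaves a volume integral of order $(\ell Q)^{-M}$ and $M$ surface integrals. Write $\partial\Omega'$ locally as the graph of a function $\varphi$ over its tangent plane with normal $\nu$, and rescale by $h$. The surface terms become

$$(\ell Q)^{-m}\int_{\nu^\perp}a_m(v)\exp\{-2\pi\mathrm i[\ell k^\perp\cdot v+\ell h(k\cdot\nu)\varphi_h(v)]\}\,\mathrm dv,\qquad1\le m\le M,$$

with $\varphi_h(v)=h^{-2}\varphi(hv)$. The amplitudes $a_m$ have bounded supports and $r-M$ bounded derivatives. On those supports $\varphi_h$ has bounded derivatives and a uniformly definite Hessian.

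We use the standard nonstationary and stationary phase bounds [19, Chapter VIII]. Let $C_1$ be a large constant.

- If $|k^\perp|\ge C_1\rho$, the linear term dominates the phase, and the integral is $O((\ell|k^\perp|)^{-M-d})$.
- If $|k^\perp|<C_1\rho$ and $\ell hQ\le1$, then $\ell\rho\le2$, and the trivial bound $O(1)$ suffices.
- Otherwise $|k^\perp|\le2C_1hQ\le|k|/2$, because $j_0$ is large. Then $|k\cdot\nu|\ge Q/2$, and the Hessian gives the bound $O((\ell hQ)^{-(d-1)/2})$.

In each case (11) follows.

*Step 2.* The Gauss map is a diffeomorphism, so a spherical cap of radius $\vartheta\ge h$ contains $O((\vartheta/h)^{d-1})$ of the normals $\nu_\lambda$. Also, a cylinder of length $4Q$ and radius $\vartheta$ contains $O(Q(1+\vartheta)^{d-1})$ lattice points. Write $k\sim Q$ for $Q\le|k|<2Q$. Summing over dyadic radii gives

$$\sum_\lambda W_{\lambda k}\lesssim\Big(\frac\rho{hQ}\Big)^{d-1},\qquad\sum_{k\sim Q}W_{\lambda k}\lesssim Q(1+hQ)^{d-1}. \tag{12}$$

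There are $O(Q^d)$ vectors $k\sim Q$, so the first bound implies

$$c_Q^2\sum_\lambda\sum_{k\sim Q}W_{\lambda k}\lesssim Q^{-1}\ell^{-2}(\ell h)^{1-d}=Q^{-1}(L/\ell)^{2d}. \tag{13}$$

*Step 3.* By Parseval's identity, $\int|D(g)|^2\,\mathrm d\tau=\sum_{k\ne0}|F(g,\Omega,k)|^2$. Insert (11), use $W_{\lambda k}^2\le W_{\lambda k}$, and sum (13) over $Q$. The remainder terms contribute $O(h^{1-d}\ell^{-2M})$, which is also $O((L/\ell)^{2d})$. This proves (i).

For (ii), Lemma 2 and (11) give the stated bound on $\eta_\lambda$, with

$$\chi_\lambda=\sum_Q(1+tQ)^{-M}c_Q\sum_{k\sim Q}W_{\lambda k}.$$

By (13) and the second bound in (12),

$$\|\chi\|_2\lesssim(L/\ell)^d\sum_Q(1+tQ)^{-M}(1+hQ)^{(d-1)/2}\lesssim(L/\ell)^d\big[\log(2/t)+(h/t)^{(d-1)/2}\big].$$

It remains to note that $(L/\ell)^dh^{(d-1)/2}=\ell^{-(d+1)/2}$. ∎

## 5. Sampling the cube

Put $\sigma=s-1/p$, the smoothness of the trace of $f$ on a face. Define the critical width $h_*$ and the *boundary rate* $\gamma_\kappa$ by

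$$h_*=n^{-d/(2\sigma+d)},\qquad\gamma_\kappa=h_*^{-(d-1)/2}(nh_*)^{-\kappa}=n^{-[4\kappa\sigma-d(d-1)]/(4\sigma+2d)}.$$

Since $\sigma>0$, we have $nh_*\to\infty$.

**Theorem 1.** *Let $d\ge1$, let $\mathcal F$ be a ball in $B^s_{p,q}([0,1]^d)$ with $1\le p,q\le\infty$ and $s>d/p$, and take the regular design (8).*

(i) *Regression and white noise are asymptotically equivalent if and only if*

$$s>\max\Big\{\frac d2,\ \frac1p+\frac{d(d-1)}{4\kappa}\Big\}.$$

*If this condition fails, both deficiencies are bounded away from zero.*

(ii) *If $p\ge2$ and $(p,s)\ne(2,\kappa)$, then*

$$\delta(\mathcal R_n,\mathcal W_n)\asymp\delta(\mathcal W_n,\mathcal R_n)\asymp\min\{1,\ n^{d/2-s}+\gamma_\kappa\}.$$

*For $(p,s)=(2,\kappa)$ the same holds with an extra factor $\log n$ in the upper bound.*

*Proof.* For the upper bounds we may assume that $s>d/\min(p,2)$, and use Proposition 3. By (4), (5) and Proposition 4(i),

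$$\sum_{j<J}b(I_j^{\rm I})\lesssim\beta\sum_{j<J}\ell^{s'-r}\lesssim\beta. \tag{14}$$

*Step 1. Upper bound for $p\ge2$.* Hölder's inequality and (4) give

$$\Big(\sum_{I_j^{\rm B}}\theta_\lambda^2\Big)^{1/2}\lesssim h^{(1-d)(1/2-1/p)}\,n^{d/2}h^{s+d/2-d/p}=h^{-(d-1)/2}(h/h_*)^{\sigma+d/2}.$$

The two bounds in (5) therefore yield

$$b(I_j^{\rm B})\lesssim\begin{cases}\gamma_\kappa\,(h/h_*)^{-\kappa-(d-1)/2},&h\ge h_*,\\[2pt] \gamma_\kappa\,(h/h_*)^{\sigma+1/2-\kappa},&1/n\le h<h_*.\end{cases} \tag{15}$$

The first range sums to $O(\gamma_\kappa)$. In the second range the bound is geometric in $j$. It equals $\gamma_\kappa$ at $h=h_*$ and $n^{1/p-1/2}\beta$ at $h=1/n$. So the sum is $O(\beta+\gamma_\kappa)$ unless $\sigma+\frac12=\kappa$. In that case it is $O(n^{1/p-1/2}\beta\log n)$, which is still $O(\beta)$ if $p>2$.

*Step 2. Upper bound for $p<2$.* The first line of (15) remains valid. For $h<h_*$, take $T_\lambda^2=2d\log n$ and use $\min(\theta^2,1+T^2)\le(1+T^2)|\theta|^p$. By (4),

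$$b(I_j^{\rm B})^2\lesssim n^{-1}+\beta^p\ell^{s'p-2\kappa}\log n .$$

The quantity $\beta^p\ell^{s'p-2\kappa}$ is monotone in $\ell$. It equals $\beta^p$ at $\ell=1$ and $\gamma_\kappa^2$ at $\ell=nh_*$. Hence

$$\Delta_n\lesssim(\log n)^{3/2}\big(n^{-1/2}+\beta^{p/2}+\gamma_\kappa\big),$$

which tends to zero under the condition in (i).

*Step 3. Lower bound from aliasing.* Let $g$ be a fixed smooth function of compact support, and let $g_1,\dots,g_m$ be disjointly supported translates of $g(\cdot/h)$. Interpolation between $L_p$ and $W^r_p$ gives

$$\Big\|\sum\pm g_i\Big\|_{B^s_{p,q}}\lesssim(mh^d)^{1/p}h^{-s}. \tag{16}$$

Take $h=c_1/n$ with $c_1$ small. If $p\ge2$, let $e$ be a sum of $m\asymp n^d$ such translates with height $cn^{-s}$. If $p<2$, use one translate with height $cn^{d/p-s}$. For small $c$, (16) shows that $\pm e\in\mathcal F$.

The supports can be placed inside $\Omega$ so as to miss the design. Then $Ae=0$ and $|Be|\asymp\beta$. Proposition 2, applied to the single function $e$, gives

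$$\delta(\mathcal R_n,\mathcal W_n)\gtrsim\min(1,\beta). \tag{17}$$

This familiar argument applies to any design with $O(n^d)$ points.

Alternatively, take $g(0)\neq0$ and centre the translates at interior design points. For small $c_1$ we then have $2|Be|\le|Ae|\asymp\beta$. After scaling $e$ down if necessary, Proposition 2 gives the same bound for $\delta(\mathcal W_n,\mathcal R_n)$.

*Step 4. Lower bound from the boundary.* Take $h=h_*$. Let $g$ be smooth and supported in $(-1,1)$, with $g(0)g'(0)\ne0$. Let $G$ be a nonzero smooth product function supported in $(0,1)^{d-1}$, with $G=1$ if $d=1$. Writing $x=(x_1,x')$, put

$$e_k(x)=ch^\sigma g(x_1/h)\,G(x'/h-k),\qquad k\in\{0,\dots,\lfloor1/h\rfloor-1\}^{d-1}.$$

For small $c$, every signed sum of these functions lies in $\mathcal F$, by (16). Their supports are disjoint, so they are orthogonal in both experiments. Also $|Be_k|^2\asymp c^2n^dh^{2\sigma+d}=c^2$. Applying (9) in each coordinate gives

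$$\frac{|Ae_k|^2}{|Be_k|^2}=1-\frac{P_\kappa(\tau)\,(g^2)^{(\kappa-1)}(0)}{\kappa!\int_0^1g^2}\,\ell^{-\kappa}+O(\ell^{-\kappa-1}).$$

The coefficient of $\ell^{-\kappa}$ is nonzero. Its sign is reversed if we work at the opposite face, with $g((x_1-1)/h)$ in place of $g(x_1/h)$.

Thus one face gives $|Be_k|-|Ae_k|\gtrsim\ell^{-\kappa}$ for all $k$, and the other gives $|Ae_k|-|Be_k|\gtrsim\ell^{-\kappa}$. By Proposition 2, both deficiencies are at least a constant multiple of $\min(1,h^{-(d-1)/2}\ell^{-\kappa})=\min(1,\gamma_\kappa)$. The condition in (i) says precisely that $\beta\to0$ and $\gamma_\kappa\to0$, so the proof is complete. ∎

**Remark 1.** Take $d=1$ and the design $i/n$, as in [9]. Over a Sobolev ball with $s>1$, the distance is of exact order $n^{-1+1/(2s)}$. No treatment of the endpoints, linear or otherwise, attains the periodic rate $n^{1/2-s}$. A quick check of the saturation is given by $f(x)=x/\sqrt n$, for which $|Af|^2-|Bf|^2\sim1/(2n)$. This alone forces $\Delta_n\gtrsim1/n$ for every $s$.

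**Remark 2.** For $d=3$ and the design $i/n$, equivalence fails over Sobolev balls with $\frac32<s\le2$. The argument for Theorem 3.2 in the preprint of [15] passes from white noise on a slightly smaller cube to white noise on the whole cube by Taylor extrapolation. That step bounds the error in extrapolating $f$, but does not account for extrapolating the noise. The periodic results of [15] are unaffected.

The boundary loss cannot be removed by processing the data, but it can be removed when they are collected.

**Theorem 2.** *Let $\mathcal F$ be a ball in $B^s_{p,q}([0,1]^d)$ with $1\le p,q\le\infty$ and $s>d/\min(p,2)$.*

(i) *Moving $\lfloor s\rfloor$ planes of the midpoint grid near each face, each by $O(1/n)$, gives a design with $\Delta_n\asymp\beta$. No design with $n^d$ points achieves a smaller order.*

(ii) *Let $d\ge2$. For almost every rotation $O$ and every offset $\tau$, the lattice design (10) has $\Delta_n\to0$. If $s'<d$, then $\Delta_n\asymp\beta$.*

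*Proof.* Suppose that $\eta_\lambda\lesssim\ell^{-a}$ for all $\lambda$, with $a>s'$. Then (4), (5) and Proposition 3 give $\Delta_n\lesssim\beta+\beta\sum_{j<J}\ell^{s'-a}\lesssim\beta$.

For (i), apply Proposition 4(ii) with $K=\lfloor s\rfloor+1$. For (ii) with $s'<d$, apply Proposition 5. If $s'\ge d$, enclose $\mathcal F$ in a ball of lower smoothness for which $d/2<s'<d$. The lower bounds are given by (17). ∎

## 6. Sampling a curved domain

A curved boundary is tangent somewhere to every family of grid planes. The next proof shows that a shrinking neighbourhood of one such point of tangency already raises the threshold when $d\ge3$. Put

$$s_d=\frac{d^2-d+1}{d+1}.$$

**Theorem 3.** *Let $d\ge2$, and let $\Omega$ be a convex body with $C^\infty$ boundary and positive principal curvatures. Let $\mathcal F$ be a ball in the Sobolev space $H^s(\Omega)$ with $s>d/2$, and let $X_n=\Omega\cap n^{-1}(\mathbb Z^d+\tau)$.*

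(i) *If $s\le s_d$, then for every $\tau$ both deficiencies are bounded away from zero.*

(ii) *If $s>s_d$, then for almost every $\tau$ we have $\Delta_n\to0$ along $n=2^m$.*

(iii) *If $s>\max\{s_d,\frac12+\frac18(d-1)^2\}$, then $\Delta_n\to0$ uniformly in $\tau$.*

*In particular, for $2\le d\le7$ and every $\tau$, asymptotic equivalence holds if and only if $s>s_d$.*

*Proof.* Recall that $L=n^{(d-1)/(2d)}$ and $\beta=n^{d/2-s}$. The value $s_d$ enters through the identity

$$\beta L^{s-1}=n^{-(s-s_d)(d+1)/(2d)}. \tag{18}$$

*Step 1. Fine levels.* Suppose that $s>s_d$, so that $s>1$. We use Proposition 3, in which the interior indices again contribute $O(\beta)$ by (14). Fix a small $\epsilon>0$. By (3), (4) and (5),

$$\sum_{j:\ \ell\le Ln^\epsilon}b(I_j^{\rm B})\lesssim\beta(Ln^\epsilon)^{s-1}.$$

This tends to zero by (18). It remains to treat the levels with $\ell>Ln^\epsilon$.

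*Step 2. Coarse levels, almost every offset.* By (5), the total cost of the remaining boundary indices is at most a multiple of

$$\sum_{j:\ \ell>Ln^\epsilon}\Big(\sum_{I_j^{\rm B}}\eta_\lambda^2\Big)^{1/2}.$$

By Proposition 6(i), the integral of this expression over $\tau$ is $O(n^{-d\epsilon})$. That is summable along $n=2^m$, which proves (ii).

*Step 3. Coarse levels, every offset.* Put $\kappa'=2d/(d-1)$, and apply Proposition 6(ii) with $t=n^\epsilon\ell^{1-\kappa'}\le1$. Since $M\ge\kappa'$, we obtain

$$\eta_\lambda\lesssim n^\epsilon\ell^{-\kappa'}+\chi_\lambda,\qquad\|\chi\|_2\lesssim n^{-d\epsilon}\log n+n^{-(d-1)\epsilon/2}.$$

The indices with $\chi_\lambda\ge n^\epsilon\ell^{-\kappa'}$ cost $O(\|\chi\|_2)$ at each of $O(\log n)$ levels, so their total cost tends to zero.

The other indices have $\eta_\lambda\lesssim n^\epsilon\ell^{-\kappa'}$. The derivation of (15) used only a bound of this form and $|I_j^{\rm B}|\lesssim h^{1-d}$. Hence their total cost is

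$$O\big(n^\epsilon(\beta+\gamma_{\kappa'})\log n\big).$$

Now $\gamma_{\kappa'}$ is a negative power of $n$ exactly when $s-\frac12>d(d-1)/(4\kappa')=\frac18(d-1)^2$. Taking $\epsilon$ small proves (iii).

*Step 4. Choice of boundary points.* For (i), use the coordinates $y=nx-\tau=(y',y_d)$, in which the lattice is $\mathbb Z^d$. Near its highest point the body is $\{y_d\le z(y')\}$. Here $z$ has its maximum at some $y_0'$, and the eigenvalues of $-\nabla^2z$ are of order $1/n$.

For a small constant $c$, consider the box on which $w=y'-y_0'$ satisfies

$$cn/L\le w_1\le2cn/L,\qquad|w_i|\le c^2n/L\quad(2\le i\le d-1).$$

On this box $-\partial_1z\asymp c/L$. Since $n/L^2=n^{1/d}\to\infty$, we also have $|\nabla z|\le1/(10L)$ within distance $L$ of the box.

Draw lines through the box parallel to the first axis, on a grid of spacing $3L$. On each line, mark the points at which the fractional part $\{z\}$ equals $\frac14$. The number of lines is of order $(n/L^2)^{d-2}$. Each carries a number of marks of order $n/L^2$, at least $10L$ apart. Above the marks we obtain

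$$m\asymp(n/L^2)^{d-1}=L^2$$

boundary points $y^{(1)},\dots,y^{(m)}$. The balls of radius $L$ about them are disjoint, and $0.15\le\{z\}\le0.35$ on the projection of each ball.

*Step 5. The hypercube.* Let $g$ be smooth and supported in the unit ball, with $g(0)\ne0$, and put

$$e_i(x)=c'L^{-d/2}g\big((y-y^{(i)})/L\big).$$

By (16), every signed sum of the $e_i$ has Sobolev norm $O(c'/(\beta L^{s-1}))$. If $s\le s_d$ and $c'$ is small, (18) shows that all these sums lie in $\mathcal F$. Also $|Be_i|\asymp c'$.

Let $G(y)=g^2((y-y^{(i)})/L)$. On the vertical line through $k'\in\mathbb Z^{d-1}$, the Euler–Maclaurin formula gives

$$\sum_{k_d\le z(k')}G(k',k_d)=\int_{-\infty}^{z(k')}G(k',u)\,\mathrm du+\big(\tfrac12-\{z(k')\}\big)\,G(k',z(k'))+O(L^{-1}).$$

Sum this over the $O(L^{d-1})$ relevant values of $k'$. As a function of $k'$, the integral has compact support and second derivatives of order $L^{-1}$. By the midpoint rule, its sum differs from the integral of $G$ over the body by $O(L^{d-2})$. The middle terms are nonnegative, and their sum is of order $L^{d-1}$. Therefore

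$$|Ae_i|-|Be_i|\asymp c'/L .$$

Since $m\asymp L^2$, Proposition 2 shows that $\delta(\mathcal W_n,\mathcal R_n)$ is bounded away from zero. Marking the points with $\{z\}=\frac34$ instead reverses the sign, and gives the same conclusion for $\delta(\mathcal R_n,\mathcal W_n)$. This proves (i).

The final assertion follows because $\frac12+\frac18(d-1)^2\le s_d$ for $2\le d\le7$. ∎

**Remark 3.** The failures in Theorems 1 and 3 cannot be cured by changing the noise level in (1). Lowering it cannot decrease $\delta(\mathcal R_n,\mathcal W_n)$, raising it cannot decrease $\delta(\mathcal W_n,\mathcal R_n)$, and both are bounded away from zero.

**Remark 4.** For $d\ge8$ and a prescribed offset, Theorem 3 leaves the range $s_d<s\le\frac12+\frac18(d-1)^2$ undecided.
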